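# Messages as Dual Variables for Non-Convex Resource Allocation on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices bound the optimal value of a resource allocation problem, but the bound is loose when the problem is not convex. We show that random messages provide a second duality. The setting is a sparse random network with bounded degrees, finitely many consumption levels, and arbitrary bounded utilities. Every probability distribution of messages gives an asymptotic upper bound on the optimum. This is a replica-symmetric bound, in min–max form, without the positivity hypothesis of earlier interpolation proofs. Suppose in addition that each activity uses at most one unit of each resource, with capacities arbitrary, and that utilities have no ties. Then message passing is asymptotically globally optimal whenever it converges in a number of rounds independent of the network size. Under these two conditions the best message bound is never worse than the best price bound. We also give rate control problems that message passing solves although the price bound exceeds the optimum by an arbitrarily large factor.

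*Key words:* message-passing algorithms; resource allocation; non-convex duality; interpolation method; replica symmetry

## 1. Introduction

Moallemi and Van Roy (2011) proposed replacing resource prices by *messages*, incentives that depend on the activity and on its consumption. In their experiments on random networks, message passing came within about two percent of the optimum, while a price-based heuristic lost more than fifteen percent. Their guarantee for non-convex problems, following Weiss and Freeman (2001), only excludes improvements involving at most one cycle. They left the discrepancy unexplained.

Prices have something that messages have lacked: weak duality. Every price vector bounds the optimum, so prices that clear the market certify the allocation. We develop the analogous theory for messages on random networks. There are four results.

1. *The separable estimate of externalities errs in one direction.* Message passing values a resource as if its users were independent. For any objective on a finite product space, we modify the smoothed optimal value by a bounded amount so that this estimate becomes, on average and up to a small error, an upper bound (Theorem 1).

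2. *Random messages are dual variables.* On a bounded-degree random network with finitely many consumption levels, every distribution of messages bounds the optimum (Theorem 2). Neither utilities nor constraints need any convexity.

3. *Convergence certifies global optimality.* The loss of message passing is at most a disagreement term plus a defect computed from a single resource (Theorem 4). For unit demands and any capacities, the defect vanishes at equilibrium. With two positive demand levels it need not.

4. *Messages beat prices.* For unit demands without ties, the message bound is at least as good as the price bound (Theorem 3). For every capacity, there are problems where message passing is optimal and the price bound is off by any prescribed factor (Theorem 5).

Existing optimality proofs for message passing mostly rest on a tight linear relaxation (Bayati et al., 2008), on its analog on the limiting tree (Aldous, 2001; Enriquez et al., 2024), or on correlation decay (Gamarnik et al., 2006). For packing problems, Even and Halabi (2013) show that the plain algorithm started from zero does no better than linear programming. Galla et al. (2006) study random auctions by the non-rigorous cavity method of Mézard and Parisi (2001).

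The closest predecessors of Theorem 2 are the interpolation bounds of Franz and Leone (2003), Panchenko and Talagrand (2004), and Lelarge and Oulamara (2018), which build on Guerra (2003). They require the interactions to have a product form with a positivity property. A general capacity constraint does not have that form. Mourrat (2021) obtained a bound without convexity for a dense Gaussian model. To our knowledge, none was available for general sparse models.

Theorem 1 has two ingredients. The first is a perturbation that makes different variables asymptotically independent along a hierarchy. It belongs to the line of work on stochastic stability (Aizenman and Contucci, 1998), hierarchies with closely spaced exponents (Mourrat, 2021), and the Mézard–Parisi formula under positivity (Panchenko, 2016, 2026; OpenAI, 2026). We claim no priority for this type of statement, and give a self-contained proof of the version we need. The second ingredient compares the hierarchy with independent messages by Minkowski's inequality. It is this comparison that replaces positivity.

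Section 2 sets up the model and Section 3 treats externalities. Section 4 develops the duality. Sections 5 and 6 apply it to the algorithm and to rate control. Proofs are in the appendices.

## 2. Problem Formulation

Fix a finite set $\mathcal X\subset[0,\infty)$ of consumption levels containing $0$, and constants $K,\Delta,M$.

An *activity* has a type $(k,u)$. It has $1\le k\le K$ *ports*, one for each resource that it uses. Its utility $u:\mathcal X^k\to\mathbb R$ has $u(0)=0$ and oscillation $\max u-\min u\le M$. A *resource* has a type $(D,b)$. It serves $1\le D\le\Delta$ ports and has capacity $b\ge\max\mathcal X$. We fix a distribution for each kind of type, and write $\bar k=\mathbb Ek$ and $\bar D=\mathbb ED$.

**Definition 1. (Random Network)** Draw $n$ independent activities and list their ports in uniformly random order. Draw independent resources, and let each in turn take the next $D$ ports in the list. The last resource takes what remains.

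With one variable $x_i\in\mathcal X$ for each port $i$, the system problem is

$$\mathrm{OPT}_n=\max\Big\{\sum_a u_a(x_a)\ :\ \sum_{i\in r}x_i\le b_r\ \text{ for every resource } r\Big\}.$$

Here $x_a$ collects the variables of activity $a$. We measure utility per port, dividing by $n\bar k$.

Two further conditions are used only where stated.

- The problem has **unit demands** if $\mathcal X=\{0,1\}$ and capacities are integers. This is a multi-unit combinatorial auction, with arbitrary complementarities between resources.
- The problem has **no ties** if, given $k$, the law of $u(x)-u(x')$ has no atoms for any $x\ne x'$. Charging each port an arbitrarily small, independent, continuously distributed unit cost ensures this.

## 3. Decentralization and Externalities

Let $G(x)$ be the objective of a system with $N$ variables. Suppose that we add a term $\psi$, such as a capacity penalty, that involves $D$ of them. Message passing estimates the effect by summarizing the rest of the system in $D$ functions of one variable. This estimate can be too low.

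**Example 1. (A Shared Loss)** Let $\mathcal X=\{0,1\}$, and let $G$ be $0$ at the all-ones vector and $-1$ elsewhere. Denying any one port its unit costs $1$. So the estimated cost of allowing only $b<D$ of $D$ ports a unit is $D-b$. The true cost is $1$.

Positivity is the hypothesis that lets the classical interpolation argument tolerate such dependence. Our first theorem instead removes the obstruction, for all objectives at once. We state it for the smoothed maximum $\log\sum_xe^{G(x)}$.

**Theorem 1.** *Fix $\mathcal X$, $\Delta$, and $c,\epsilon>0$. There is a constant $C_0$ and, for all large $N$, a functional $\Phi$ of objectives $G:\mathcal X^N\to\mathbb R$ with the following properties.*

*(a) For every $G$, we have $|\Phi(G)-\log\sum_xe^{G(x)}|\le C_0$.*

*(b) For every $G$, there is a random family $(\pi_1,\dots,\pi_N)$ of laws on functions $V:\mathcal X\to\mathbb R$. Under $\pi_i$, the oscillation of $V$ is at most the largest change in $G$ that $x_i$ alone can cause. For $D\le\Delta$ and $\psi:\mathcal X^D\to[-c,c]$, put*

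$$\mathrm{err}(i_1,\dots,i_D)=\Phi\big(G+\psi(x_{i_1},\dots,x_{i_D})\big)-\Phi(G)-\mathbb E\log\sum_{y\in\mathcal X^D}e^{\psi(y)+\sum_sV_s(y_s)},$$

*where, given the family, the $V_s\sim\pi_{i_s}$ are independent. Then the positive part of $\mathrm{err}$ has average at most $\epsilon$ over all $N^D$ tuples. If $D=1$, so does $|\mathrm{err}|$.*

Thus the same messages describe the effect of a one-variable incentive and bound the effect of every joint constraint.

## 4. Messages as Dual Variables

Let $\mathcal V$ and $\mathcal W$ be the sets of functions on $\mathcal X$ that vanish at $0$ and have oscillation at most $M$ and $\Delta M$, respectively. Activities send messages $V\in\mathcal V$, and resources send messages $W\in\mathcal W$. For laws $\pi$ on $\mathcal V$ and $\rho$ on $\mathcal W$, define

$$A(\rho)=\frac1{\bar k}\,\mathbb E\max_x\Big[u(x)+\sum_{s\le k}W_s(x_s)\Big],$$

$$R(\pi)=\frac1{\bar D}\,\mathbb E\max\Big\{\sum_{s\le D}V_s(y_s):\sum_sy_s\le b\Big\},$$

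$$\langle\pi,\rho\rangle=\mathbb E\max_{z\in\mathcal X}\,[V(z)+W(z)].$$

In these expectations the types and all messages are independent, with $V,V_s\sim\pi$ and $W,W_s\sim\rho$.

### 4.1 Weak Duality

The *message dual* is

$$\mathcal D(\rho)=A(\rho)+\max_\pi\,[R(\pi)-\langle\pi,\rho\rangle].$$

Its first term concerns one activity and its second concerns one resource.

**Theorem 2.** *For the random network of Definition 1 and every law $\rho$ on $\mathcal W$,*

$$\limsup_{n\to\infty}\frac{\mathbb E\,\mathrm{OPT}_n}{n\bar k}\le\mathcal D(\rho).$$

If $\rho$ is concentrated on the linear charge $W(z)=-pz$, the second term of $\mathcal D$ is at most $p\,\mathbb Eb/\bar D$. This recovers the Lagrangian bound for a uniform price.

The proof treats a constraint as an arbitrary bounded penalty. Before its last limit, it gives the corresponding min–max bound for the free energy at positive temperature.

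The *Bethe value* and the *defect* of a pair of laws are

$$B(\pi,\rho)=A(\rho)+R(\pi)-\langle\pi,\rho\rangle,\qquad \Gamma(\pi,\rho)=\mathcal D(\rho)-B(\pi,\rho)\ge0.$$

The term $A(\rho)$ cancels in $\Gamma$, so the defect is a property of a single resource.

### 4.2 Unit Demands

With unit demands a message is a number: a *bid* $v=V(1)$ or a *charge* $p=-W(1)$. Draw a resource with probability weighted by $D$, and draw $D-1$ rival bids from $\pi$. Let $\hat p$ be the $b$-th highest positive rival bid, or zero if there are fewer than $b$. Denote the law of the corresponding message by $\hat\rho(\pi)$.

**Lemma 1.** *With unit demands, $\Gamma(\pi,\hat\rho(\pi))=0$ for every $\pi$.*

So the Bethe value of every bid distribution bounds the optimum.

### 4.3 Messages Versus Prices

Let $\Lambda_n$ be the best price bound. The prices may differ across resources and depend on the whole instance:

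$$\Lambda_n=\min_{p\ge0}\ \sum_a\max_{x_a}\Big[u_a(x_a)-\sum_{i\in a}p_{r(i)}x_i\Big]+\sum_rp_rb_r,$$

where $r(i)$ is the resource of port $i$.

**Theorem 3.** *With unit demands and no ties,*

$$\limsup_n\frac{\mathbb E\,\mathrm{OPT}_n}{n\bar k}\ \le\ \inf_\rho\mathcal D(\rho)\ \le\ \liminf_n\frac{\mathbb E\Lambda_n}{n\bar k}.$$

## 5. Message-Passing Algorithms

Each port $i$, joining an activity $a$ to a resource $r$, carries messages $V_i$ and $W_i$. The operator of Moallemi and Van Roy computes

$$\hat V_i(z)=\max_{x_a:\,x_i=z}\Big[u_a(x_a)+\sum_{j\in a\setminus i}W_j(x_j)\Big]-\text{const},$$

$$\hat W_i(z)=\max\Big\{\sum_{j\in r\setminus i}V_j(y_j):\sum_{j\in r\setminus i}y_j\le b_r-z\Big\}-\text{const},$$

with constants chosen so that both vanish at $0$. One round replaces $(V,W)$ by $(1-\gamma)(V,W)+\gamma(\hat V,\hat W)$, for a fixed $\gamma\in(0,1]$. The initial messages are drawn independently from any fixed laws on $\mathcal V$ and $\mathcal W$. This includes the start from zero.

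After $t$ rounds, each activity *requests* a bundle $x_a$ maximizing $u_a(x_a)+\sum_{i\in a}W_i(x_i)$. Each resource *grants* a feasible vector $y_r$ maximizing $\sum_{i\in r}V_i(y_i)$. Both take the lexicographically least maximizer. An activity receives its request if $x_i=y_i$ at all of its ports, and receives nothing otherwise. This allocation is feasible, and we call its total utility $U_{n,t}$.

Consider a uniformly random port after $t$ rounds, and let $n\to\infty$. Write $\pi_t,\rho_t$ for the limiting laws of its messages, and

$$\varepsilon_t=\lim_n\mathbb E\big[\|V_i-\hat V_i\|_\infty+\|W_i-\hat W_i\|_\infty\big],\qquad \theta_t=\lim_n\mathbb P(x_i\ne y_i).$$

We say that the algorithm *converges* if $\varepsilon_t\to0$.

**Theorem 4.** *For every $\gamma$, all initial laws, and every $t$,*

$$\limsup_{n\to\infty}\frac{\mathbb E[\mathrm{OPT}_n-U_{n,t}]}{n\bar k}\le\Gamma(\pi_t,\rho_t)+2M\theta_t.$$

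*With unit demands, $\Gamma(\pi_t,\rho_t)\le2\varepsilon_t$. With no ties, convergence implies $\theta_t\to0$. Hence, with unit demands and no ties, convergence implies that the left side tends to zero as $t\to\infty$.*

Both $\varepsilon_t$ and $\theta_t$ can be estimated while the algorithm runs. We do not claim that it always converges.

## 6. Network Rate Control

In inelastic rate control, resources are links and activities are users. With equal rates, a user gains a value $z$ if every link on its route gives it a unit, and gains nothing otherwise.

**Theorem 5.** *Let every link have $D$ users and integer capacity $b$, where $1\le b<D$, and let $\Theta$ be any constant. There is an equal-rate problem with the following properties. From suitable constant messages, the algorithm with $\gamma=1$ has $\varepsilon_t\to0$ and $\theta_t\to0$, so it is asymptotically optimal. Yet*

$$\liminf_n\mathbb E\Lambda_n/n>\Theta\,\limsup_n\mathbb E\,\mathrm{OPT}_n/n.$$

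With several rates, the defect cannot be dropped from Theorem 4.

**Example 2. (Two Rates)** Let $\mathcal X=\{0,1,2\}$, $k=3$ and $D=b=2$. A user's utility is $0$, $1$ or $2.9$ according as its smallest rate is $0$, $1$ or $2$. The messages $V=(0,1,1)$ and $W=(0,0,-1)$ form a fixed point. At this point every user strictly prefers rate $1$ and is granted it, so the utility per user is $1$.

However, the users form a random cubic graph. With high probability it has an independent set of density at least $0.43$ (Frieze and Suen, 1994). Giving these users rate $2$ yields more than $1.24$ per user.

We do not know whether, with several rates, the optimum is always bounded by the largest Bethe value among stationary pairs of message laws.

## Appendix A. Proof of Theorem 1

Notation in this appendix is local. Fix $\delta\in(0,1/2)$ and an integer $k_0$, and let $L$ be large. Put

$$m_l=l/L,\qquad d_0=\lceil\delta L\rceil,\qquad\eta=L^{-1/(2k_0+2)}.$$

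Constants $C$ may depend on $\delta,k_0,c,\Delta,|\mathcal X|$, but not on $L$, $N$ or $G$.

### A.1 The Functional

A *system* is a real function of $x\in\mathcal X^N$ and of finitely many signs in $\{\pm1\}$. Each sign has a *level* in $\{1,\dots,L\}$. For $l<L$, let $\mathcal F_l$ be generated by the signs of level at most $l$. Let $\mathcal F_L$ be generated by all signs and $x$. For a law $P$ on this finite space, write $E_l=E[\,\cdot\mid\mathcal F_l]$ and define

$$\mathcal E_LX=X,\qquad\mathcal E_{l-1}X=m_l^{-1}\log E_{l-1}\exp(m_l\mathcal E_lX).$$

These maps are monotone and commute with adding constants. Let $P^X$ have density

$$\exp\sum_{l=1}^Lm_l(\mathcal E_lX-\mathcal E_{l-1}X)=\exp\Big(X-\frac1L\sum_{l=0}^{L-1}\mathcal E_lX\Big)\tag{A.1}$$

with respect to $P$. The $l$-th factor on the left tilts the transition from level $l-1$ to level $l$. The density lies between $e^{-2\|X\|_\infty}$ and $e^{2\|X\|_\infty}$.

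The *value* of a system $S$ is $N\log|\mathcal X|+\mathcal E_0S$, computed under the uniform law. Its *law* is the uniform law tilted by $S$. Backward induction on $l$ gives a chain rule: if a system has law $P$, adding $X$ increases its value by $\mathcal E_0X$, computed under $P$, and changes its law to $P^X$. If $X$ involves new signs, we first extend $P$ by making them independent and uniform.

A *probe* at port $j$ is a function

$$X=\log\Big(1-\sum_{p=1}^kt_p\,g_p\,\mathbf 1\{x_j=z_p\}\Big),\qquad g_p=\prod_{q\ne p}\xi_{pq}.\tag{A.2}$$

Here $k\le k_0$, $t_p\in\{0,\eta\}$, $z_p\in\mathcal X$, and the $\xi_{pq}=\xi_{qp}$ are new signs of any levels. For large $L$ we have $k_0\eta\le1/2$, so $|X|\le1$. A *switched probe* is $\mathbf 1\{\xi=1\}X$, where the switch $\xi$ is one more new sign, of any level.

Apart from the choice of port, there are finitely many kinds of switched probe. Add to $G$ an independent Poisson$(L^2)$ number of each kind, at independent uniform ports. Define $\Phi(G)$ as the expected value of the resulting system. The expected number of probes does not depend on $N$, which proves (a).

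From now on, $P$ is the law of this system. The norm $\|\cdot\|$ is the $L^2$ norm over the probes, a sample from $P$, and independent uniform ports $i,j,i_1,\dots,i_D$.

### A.2 Expansion in Trees

A *tree* $T$ has leaves labeled $1,\dots,k$, all of level $L$. Each internal vertex has at least two children and a level less than $L$. Levels strictly increase away from the root. Given random variables $f_1,\dots,f_k$, set $Q_T=f_p$ if $T$ is the leaf $p$. Otherwise set

$$Q_T=\prod_UE_eQ_U,$$

where $e$ is the root level and $U$ ranges over the subtrees of the root's children.

Let $\|f\|_\infty<1$ and $a_l=1-\exp(m_l\mathcal E_l\log(1-f))$. Then $a_L=f$, and

$$a_l=1-(1-E_la_{l+1})^{l/(l+1)},\qquad-\mathcal E_d\log(1-f)=-m_{d+1}^{-1}\log(1-E_da_{d+1}).$$

The scalar functions in this recursion vanish at zero and have nonnegative Taylor coefficients. Repeated differentiation therefore gives

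$$-\partial_{t_1}\cdots\partial_{t_k}\,\mathcal E_d\log\Big(1-\sum_pt_pf_p\Big)\Big|_{t=0}=\sum_Tw_d(T)\,E_dQ_T.\tag{A.3}$$

The sum is over trees with root level at least $d$, and the weights are nonnegative and do not depend on $P$. They have three properties.

**(W1)** The weights of trees with $k$ leaves sum to $(k-1)!$, as we see by taking $f_p=1$. So the Taylor series of $\mathcal E_d\log(1-\sum t_pf_p)$ is dominated by that of $-\log(1-\sum|t_p|\|f_p\|_\infty)$, uniformly in $L$.

**(W2)** If the root level $e$ exceeds $d$, then $w_d(T)$ does not depend on $d$. Indeed, the levels before the root contribute $m_{d+1}^{-1}\prod_{d<l<e}l/(l+1)=1/m_e$.

**(W3)** Write $w=w_{d_0}$, and let $v(T)$ count the internal vertices of level greater than $d_0$. If $k\le k_0$, then $C^{-1}L^{-v(T)}\le w(T)\le CL^{-v(T)}$.

To check (W3), note that a vertex of level $l>d_0$ with $h$ children contributes $\sigma(1-\sigma)\cdots(h-1-\sigma)$, where $\sigma=l/(l+1)$. This has order $1/L$. The factors along each edge telescope to a number in $[\delta,1]$. Level $d_0$ contributes a factor between $1$ and $k_0!/\delta$.

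A *marked* tree carries a value $z_p\in\mathcal X$ at each leaf. We then write $Q_{T,i}$ for $Q_T$ with $f_p=\mathbf 1\{x_i=z_p\}$. It takes values in $[0,1]$.

### A.3 One More Probe Has Little Effect

**Lemma 2.** *Let $T$ be a marked tree with at most $k_0$ leaves and root level $e$. Let $1\le d<e$, and let $X$ be a probe at port $j$. Then*

$$\|E^X_dQ_{T,i}-E_dQ_{T,i}\|\le CL^{-1/2},$$

*where $E_d^X$ refers to $P^X$ and $Q_{T,i}$ is computed under $P$.*

*Proof.* Write $Q=Q_{T,i}$, and write $Q^X$ for the same expression computed under $P^X$. Add the switched probe $\mathbf 1\{\xi=1\}X$ to the system. Let $P'$ be the new law when $\xi$ has level $d$, and $P''$ the new law when it has level $d+1$.

*The two laws are close.* Compare the quantities $\mathcal E_l(\mathbf 1\{\xi=1\}X)$ in the two cases. They agree for $l>d$ and differ by at most $2$ for $l=d$. For $l<d$, the only change is that $\xi$ is integrated with exponent $m_d$ instead of $m_{d+1}$. If $|Y|\le1$, the derivative of $m\mapsto m^{-1}\log Ee^{mY}$ lies in $[0,1/2]$. So for $l<d$ the quantities differ by at most $1/L$. By (A.1), $dP''/dP'=1+O(1/L)$ pointwise.

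*The two systems condition on different information.* Let $Q^*$ equal $Q^X$ if $\xi=1$ and $Q$ otherwise. The expression $Q_{T,i}$ conditions only at levels greater than $d$, where both systems have revealed $\xi$. So it equals $Q^*$ in both. Let $\mathcal G$ be generated by the signs of level at most $d$ other than $\xi$. The expression $E_dQ_{T,i}$ becomes $E'[Q^*\mid\mathcal G,\xi]$ in the first system and $E''[Q^*\mid\mathcal G]$ in the second.

*Their second moments agree.* Adding one to a Poisson$(L^2)$ variable changes its law by at most $1/L$ in total variation. Hence, averaged over probes and ports, both second moments are within $1/L$ of $\|E_dQ\|^2$.

Replacing $P''$ by $P'$ costs $O(1/L)$. It follows that the conditional variance of $E'[Q^*\mid\mathcal G,\xi]$ given $\mathcal G$ has mean $O(1/L)$. The two values of this variable are $E_d^XQ^X$ and $E_dQ$, and the density (A.1) is bounded above and below. Therefore

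$$\|E_d^XQ^X-E_dQ\|\le CL^{-1/2}.$$

Applying this estimate to each factor $E_eQ_U$ of $Q$ gives $\|Q^X-Q\|\le CL^{-1/2}$. For a leaf, $Q^X=Q$. Since the density is bounded, we may replace $Q^X$ by $Q$ in the last display. ∎

### A.4 Different Ports Are Nearly Independent

Let $\mathcal T$ be the set of marked trees with at most $k_0$ leaves and root level greater than $d_0$. Write $\mathrm{Cov}_d$ for covariance given $\mathcal F_d$, and put

$$\kappa(T)=\max_{d\ge d_0}\|\mathrm{Cov}_d(Q_{T,i},Q_{T,j})\|.$$

**Lemma 3.** *As $L\to\infty$, we have $\sum_{T\in\mathcal T}w(T)\kappa(T)\to0$, uniformly in $N$ and $G$.*

*Proof. Step 1: rounding the levels.* Let $J=\lceil\log L\rceil$, and choose $d_0<d_1<\dots<d_J=L-1$ with gaps at most $2L/J$. For $e\in(d_r,d_{r+1}]$, put $e^-=d_r$. Obtain $T^-$ from $T$ by rounding all internal levels in this way, then merging adjacent vertices of equal level. The merging does not change $Q$.

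If $|Y|\le1$, orthogonality of martingale increments gives

$$\sum_e\|(E_e-E_{e^-})Y\|^2\le2L/J.$$

By induction on the tree, $\|Q_{T,i}-Q_{T^-,i}\|$ is at most the sum of $\|(E_e-E_{e^-})Q_{U,i}\|$ over proper subtrees $U$, where $e$ is the level of the parent of $U$. Sum over $e$ with the other levels fixed. Then (W3) and the Cauchy–Schwarz inequality give

$$\sum_{T\in\mathcal T}w(T)\|Q_{T,i}-Q_{T^-,i}\|\le CJ^{-1/2}.\tag{A.4}$$

*Step 2: a probe that selects a rounded tree.* Define

$$\chi_d(Y,Y')=\sum_{l>d}m_l\,E_d\big[(E_lY-E_{l-1}Y)(E_lY'-E_{l-1}Y')\big].$$

By (A.1), this is the derivative of $E_d^{sY'}Y$ at $s=0$.

Fix a rounded tree $S$ with $k$ leaves and root level $e$, and let $d_0\le d<e$. Let $X_t$ be the function (A.2), with the marks of $S$ and with each $\xi_{pq}$ at some level $n_{pq}>e$. Put

$$h(t)=E_d^{X_t}Q_{S,i}-E_dQ_{S,i}.$$

By (A.1) and (W1), the derivatives of $h$ of order $k+1$ are bounded by $C$ on $[0,\eta]^k$. Lemma 2 applies at the corners of this cube. Taking a mixed finite difference gives

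$$\|\partial_1\cdots\partial_kh(0)\|\le C(\eta^{-k}L^{-1/2}+\eta)\le C\eta.$$

We now compute this derivative. Since $Q_{S,i}$ is $\mathcal F_e$-measurable, replacing $X_t$ by $Y_t=\mathcal E_eX_t$ does not change $h$. Expand $Y_t$ by (A.3). The new signs are independent of each other and of the old system, so each contributes a separate factor to every term:

- If exactly one of the leaves $p,q$ is present, the factor from $\xi_{pq}$ is $0$.
- If both are present, it is $\mathbf 1\{e_T(p,q)\ge n_{pq}\}$, where $e_T(p,q)$ is the level of their last common ancestor.

Hence, at zero, the mixed derivative of $Y_t$ in any nonempty proper subset of the variables vanishes. Only one term of the chain rule survives, and by (W2),

$$-\partial_1\cdots\partial_kh(0)=\sum_Tw(T)\prod_{p<q}\mathbf 1\{e_T(p,q)\ge n_{pq}\}\ \chi_d(Q_{S,i},Q_{T,j}).$$

A tree is determined by the levels $e_T(p,q)$. So the condition $T^-=S$ says that each of them lies in a specified interval $(d_r,d_{r+1}]$, with $d_r\ge e$. Inclusion–exclusion over $n_{pq}\in\{d_r+1,d_{r+1}+1\}$ yields

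$$\Big\|\sum_{T:\,T^-=S}w(T)\,\chi_d(Q_{S,i},Q_{T,j})\Big\|\le C\eta.\tag{A.5}$$

*Step 3: from responses to covariances.* Replacing $Q_{T,j}$ by $Q_{S,j}$ changes the corresponding term of (A.5) by at most $w(T)\|Q_{T,j}-Q_{S,j}\|$. As matrices indexed by $(i,j)$,

$$0\preceq\delta\,\mathrm{Cov}_d(Q_{S,i},Q_{S,j})\preceq\chi_d(Q_{S,i},Q_{S,j}),$$

so their Frobenius norms are ordered in the same way. For $d\ge e$ the covariance is zero. Thus

$$\delta\,\kappa(S)\sum_{T^-=S}w(T)\le C\eta+\sum_{T^-=S}w(T)\|Q_{T,j}-Q_{S,j}\|.$$

Also $\kappa(T)\le\kappa(T^-)+2\|Q_{T,i}-Q_{T^-,i}\|$, and there are at most $CJ^{k_0}$ rounded trees. By (A.4), the sum in the lemma is at most $C(J^{k_0}\eta+J^{-1/2})$, which tends to zero. ∎

Given $\mathcal F_{d_0}$, take $D$ conditionally independent samples from $P$, and reveal them level by level in parallel. Let $\mathcal E^\otimes_{d_0}\psi$ be the resulting value of $\mathcal E_{d_0}$ when the $s$-th argument of $\psi$ is $x_{i_s}$ read from the $s$-th sample.

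**Lemma 4.** *Uniformly in $N$, $G$, $D\le\Delta$ and $|\psi|\le c$,*

$$\|\mathcal E_{d_0}\psi(x_{i_1},\dots,x_{i_D})-\mathcal E_{d_0}^\otimes\psi\|\le2\sum_{k>k_0}\frac{(1-e^{-2c})^k}{k}+o(1)\qquad(L\to\infty).$$

*Proof.* Write $\psi=c+\log(1-f)$, with $0\le f\le1-e^{-2c}$, and expand both quantities in trees. By (W1), trees with more than $k_0$ leaves account for at most the first term.

In the remaining trees, expand each copy of $f$ in products of indicators, one for each port. It suffices to compare $E_{d_0}Q_T$, evaluated on such products, with $\prod_sE_{d_0}Q_{T,i_s}$. The marks may depend on $s$. Working from the leaves to the root, we pass from one to the other by replacing

$$E_d\prod_sQ_{U,i_s}\quad\text{with}\quad\prod_sE_dQ_{U,i_s}$$

for each subtree $U$ whose root level exceeds $d_0$. Here $d$ is the level of the parent of $U$, or $d_0$ if $U=T$.

The error in one replacement is at most a sum of $D$ terms $|\mathrm{Cov}_d(Q_{U,i},Y)|$, where $|Y|\le1$ and $Y$ does not depend on $i$. Call this covariance $c_i$, and let $\mathrm{av}$ denote an average over ports. By Cauchy–Schwarz,

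$$(\mathrm{av}_i\,c_i^2)^2\le\mathrm{Var}_d(\mathrm{av}_i\,c_iQ_{U,i})\le(\mathrm{av}_i\,c_i^2)\big(\mathrm{av}_{ij}\,\mathrm{Cov}_d(Q_{U,i},Q_{U,j})^2\big)^{1/2}.$$

So each term has norm at most $\kappa(U)^{1/2}$. By (W3), the trees that contain a given subtree $U$ have total weight at most $Cw(U)$. The total error is therefore at most $C\sum_{U\in\mathcal T}w(U)\kappa(U)^{1/2}$. This tends to zero by Lemma 3 and (W1). ∎

### A.5 Comparison with Independent Messages

We use the following facts (Ruelle, 1987; Panchenko, 2013, Chapter 2). Let $(\tau_h)$ be a Poisson process on $(0,\infty)$ with intensity $m\tau^{-1-m}d\tau$, where $0<m<1$. Then $\sum_h\tau_h$ has an integrable logarithm and finite moments of all orders in $(0,m)$. For independent, identically distributed $Y_h>0$ with $\mathbb EY^m<\infty$, independent of the process,

$$\sum_h\tau_hY_h\ \overset{d}{=}\ (\mathbb EY^m)^{1/m}\sum_h\tau_h.\tag{A.6}$$

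Condition on the probes and on $\mathcal F_{d_0}$. Generate the transitions of $P$ at levels $d_0+1,\dots,L-1$ from independent uniform variables $\omega=(\omega_l)$. Let $\mu_i(\omega;\cdot)$ be the law of $x_i$ given $\mathcal F_{L-1}$.

A *cascade* is an infinitely branching tree with generations $d_0,\dots,L-1$. The children of each vertex of generation $l-1$ carry the points of an independent Poisson process with parameter $m_l$. Each child also carries an independent uniform variable. A leaf $\alpha$ has a weight $\tau_\alpha$, the product of the points along its path, and a sequence $\omega_\alpha$ of uniform variables. Define $\pi_i$ as the law of the function $V$ given by

$$e^{V(z)}=\frac{\sum_\alpha\tau_\alpha\,\mu_i(\omega_\alpha;z)}{\sum_\alpha\tau_\alpha}.$$

**Lemma 5.** *For independent $V_s\sim\pi_{i_s}$,*

$$\mathcal E_{d_0}^\otimes\psi\le\mathbb E\log\sum_ye^{\psi(y)+\sum_sV_s(y_s)},$$

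*with equality if $D=1$.*

*Proof.* Take $D$ independent cascades. For a bounded positive function $\Psi(\omega^1,\dots,\omega^D)$, put

$$Z(\Psi)=\sum_{\alpha_1,\dots,\alpha_D}\tau^1_{\alpha_1}\cdots\tau^D_{\alpha_D}\,\Psi(\omega^1_{\alpha_1},\dots,\omega^D_{\alpha_D}).$$

Suppose that $\Psi$ depends on $\omega^s$ only through levels at most $l$. Let $\Psi'$ be its $L^{m_l}$ mean in the variable $\omega^s_l$. We claim that $Z(\Psi)$ stochastically dominates $Z(\Psi')$.

Condition on the other cascades, and on cascade $s$ through generation $l-1$. Then

$$Z(\Psi)=\sum_\nu\tau_\nu\sum_h\tau_{\nu,h}\,T_{\nu,h}\,\phi_\nu(\omega_{\nu,h}).$$

Here $\nu$ ranges over generation $l-1$ and has path weight $\tau_\nu$. Its $h$-th child has point $\tau_{\nu,h}$, uniform variable $\omega_{\nu,h}$, and total weight $T_{\nu,h}$ below it. The function $\phi_\nu$ is the weighted sum of $\Psi$ over the leaves of the other cascades.

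Since the exponents increase, (A.6) shows that $\mathbb ET_{\nu,h}^{m_l}<\infty$. Applying (A.6) independently at each $\nu$, we may replace $\phi_\nu(\omega_{\nu,h})$ by the constant $\|\phi_\nu\|_{m_l}$ without changing the law of $Z(\Psi)$.

Because $m_l<1$, Minkowski's inequality is reversed: the $L^{m_l}$ mean of a sum of positive functions is at least the sum of their means. So $\|\phi_\nu\|_{m_l}$ is at least the corresponding weighted sum of $\Psi'$. This proves the claim. If $D=1$, the sum has one term and the two laws are equal.

Now start from $\Psi=\sum_ye^{\psi(y)}\prod_s\mu_{i_s}(\omega^s;y_s)$. Apply the claim at level $L-1$ for $s=1,\dots,D$, then at level $L-2$ for $s=1,\dots,D$, and so on. This reduces $\Psi$ to the constant $\exp\mathcal E^\otimes_{d_0}\psi$. Hence

$$\mathbb E\log Z(\Psi)-\mathbb E\log Z(1)\ge\mathcal E_{d_0}^\otimes\psi.$$

The left side is the expectation in the lemma. ∎

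### A.6 Conclusion of the Proof

By the chain rule, $\Phi(G+\psi)-\Phi(G)$ is the mean of $\mathcal E_0\psi$ over the probes. Monotonicity of power means and Hoeffding's lemma give

$$E\,\mathcal E_{d_0}\psi\le\mathcal E_0\psi\le E\,\mathcal E_{d_0}\psi+m_{d_0}c^2/2.$$

Choose $\delta$ small, then $k_0$ large, then $L$ large. Lemmas 4 and 5 give the error bounds in (b), with $\epsilon/2$ in place of $\epsilon$.

It remains to bound the oscillation. Suppose that $x_i$ changes $G$ by at most $M'$ and that port $i$ carries no probe. Since $m_L=1$, we have $\mu_i(\omega;z)\le e^{M'}\mu_i(\omega;z')$ for all $z,z'$. Averaging preserves this, so $V$ has oscillation at most $M'$.

At ports that carry a probe, redefine $V$ to be the constant $-\log|\mathcal X|$. The expected number of such ports is bounded, so the average error changes by $O(1/N)$. ∎

## Appendix B. Proof of Theorem 2

We use the random-walk interpolation of Salez (2016) and Lelarge and Oulamara (2018), with Theorem 1 in place of positivity.

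Replace each constraint by the penalty $\psi(y)=-\Delta M\,\mathbf 1\{\sum_sy_s>b\}$. This does not change $R$ on laws supported by $\mathcal V$. For $\beta>0$, define $A_\beta$, $R_\beta$ and $\langle\cdot,\cdot\rangle_\beta$ by replacing each maximum with $\beta^{-1}\log\sum e^{\beta(\cdot)}$. Each is within $\beta^{-1}\log|\mathcal X|$ of the original. Put

$$R^*_\beta=\max_\pi\,[R_\beta(\pi)-\langle\pi,\rho\rangle_\beta].$$

Condition on the activities, and let $N$ be the number of ports. Fix $\zeta\in(0,1)$ and $\epsilon>0$. Take $\Phi$ from Theorem 1 with $c=\beta\Delta M$, and let $n_0=\lfloor(1-\zeta)N\rfloor$.

At each step $s=1,\dots,n_0$, with probability $1/\bar D$, attach the next resource of Definition 1. A step therefore uses one port on average. Let $G_s$ be $\beta$ times the sum of

- all utilities,
- the penalties of the resources attached in steps $1,\dots,s$, and
- independent incentives $W_i(x_i)$, with law $\rho$, on the last $n_0-s$ ports of the list.

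Let $G_s^-$ be $G_s$ without the resource of step $s$. Call a port *free* if it has neither a resource nor an incentive in $G_s^-$. By Hoeffding's inequality, at least $\zeta N/2$ ports are free, except with exponentially small probability.

Condition on the choices that define $G_s^-$, and assume that this many ports are free. They are in uniformly random order. Thus $G_{s-1}$ adds an incentive at a uniform free port. With probability $1/\bar D$, $G_s$ adds a resource on uniform distinct free ports. Sampling these with replacement changes the expected increment by $O(1/N)$.

Apply Theorem 1(b) to $G_s^-$. Restricting its averages to free ports multiplies the errors by at most $(2/\zeta)^\Delta$. Given the random family $(\pi_i)$, choose a free port $i$ uniformly and draw $V\sim\pi_i$. Let $\bar\pi$ be the law of $(V-V(0))/\beta$, and let $\bar v$ be the mean of $V(0)$. A free variable occurs only in one utility, so $\bar\pi$ is supported by $\mathcal V$. We obtain

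$$\mathbb E[\Phi(G_s)-\Phi(G_s^-)]\le\mathbb E[\beta R_\beta(\bar\pi)+\bar v]+(2/\zeta)^\Delta\epsilon+o(1),$$

$$\mathbb E[\Phi(G_{s-1})-\Phi(G_s^-)]\ge\mathbb E[\beta\langle\bar\pi,\rho\rangle_\beta+\bar v]-(2/\zeta)^\Delta\epsilon-o(1).$$

Subtracting and summing over $s$ gives

$$\mathbb E\Phi(G_{n_0})\le\mathbb E\Phi(G_0)+n_0\big(\beta R^*_\beta+2(2/\zeta)^\Delta\epsilon+o(1)\big).$$

An optimal allocation incurs no penalty in $G_{n_0}$. So $\Phi(G_{n_0})\ge\beta\,\mathrm{OPT}_n-C_0$.

In $G_0$ the activities do not interact, and all but at most $\zeta N+1$ ports have an incentive. Averaging also over the activities,

$$\mathbb E\Phi(G_0)\le\beta n\bar k\,\big(A_\beta(\rho)+\zeta\Delta M\big)+O(1).$$

Divide by $\beta n\bar k$. Let $n\to\infty$, then $\epsilon\to0$, then $\zeta\to0$. This gives the bound $A_\beta(\rho)+R_\beta^*$. Finally, let $\beta\to\infty$. ∎

## Appendix C. Remaining Proofs

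**Proof of Lemma 1.** Let $F(s)=\pi(v>s)$, and put

$$g(q)=\mathbb E\min\{b,\mathrm{Bin}(D,q)\}/\bar D.$$

A resource accepts its $b$ highest positive bids, so $R(\pi)=\int_0^\infty g(F(s))\,ds$. The derivative

$$g'(q)=\mathbb E\big[D\,\mathbf 1\{\mathrm{Bin}(D-1,q)<b\}\big]/\bar D$$

is nonincreasing, so $g$ is concave. Moreover, $g'(F(s))=\mathbb P(\hat p\le s)$. For any other law $\pi'$, with tail $F_1$, it follows that

$$R(\pi')-\langle\pi',\hat\rho(\pi)\rangle=\int_0^\infty\big[g(F_1(s))-F_1(s)\,g'(F(s))\big]\,ds.$$

The integrand is maximized by $F_1(s)=F(s)$. ∎

**Proof of Theorem 4.** For any fixed radius, the neighborhood of a uniform port converges in total variation to that in a branching tree. In this tree the types are independent and weighted by degree. After $t$ rounds, a message depends only on the types and initial messages in a bounded part of the subtree behind it. So the limits in Section 5 exist.

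It also follows that the messages entering a vertex are independent of each other and of its type, with law $\pi_t$ or $\rho_t$. The two messages on a port are independent as well. At the root port $i$, therefore,

$$R(\pi_t)=\mathbb EV_i(y_i),\qquad\langle\pi_t,\rho_t\rangle\ge\mathbb E[V_i(x_i)+W_i(x_i)].$$

The utility per port of the requested bundles is

$$A(\rho_t)-\mathbb EW_i(x_i)\ \ge\ A(\rho_t)+\mathbb EV_i(x_i)-\langle\pi_t,\rho_t\rangle\ \ge\ B(\pi_t,\rho_t)-M\theta_t.\tag{C.1}$$

Cancelling the requests that disagree with a grant loses at most $M\theta_t$ more. Theorem 2 with $\rho=\rho_t$ now gives the first assertion.

With unit demands, $\hat W_i$ has law $\hat\rho(\pi_t)$. Replacing $\rho_t$ by this law changes every pairing $\langle\pi',\rho_t\rangle$ by at most $\varepsilon_t$. So Lemma 1 gives $\Gamma(\pi_t,\rho_t)\le2\varepsilon_t$.

Finally, $x_i$ maximizes $\hat V_i+W_i$, and $y_i$ maximizes $V_i+\hat W_i$. If they differ, the activity has two bundles whose objectives are within $2(\|V_i-\hat V_i\|_\infty+\|W_i-\hat W_i\|_\infty)$ of each other. For every $h>0$, Markov's inequality gives

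$$\theta_t\le2\varepsilon_t/h+\mathbb P(\text{two bundles have objectives within }h).$$

The utility is independent of the incoming messages. With no ties, the last probability therefore tends to zero with $h$, uniformly in $t$. ∎

**Proof of Theorem 3.** The first inequality is Theorem 2. For the second we adapt a construction of Aldous (2001).

On the limiting tree, an undamped round acts continuously on the compact convex set of pairs of message laws. By Schauder's theorem it has a fixed point $(\pi,\rho)$. Lemma 1 gives $\mathcal D(\rho)=B(\pi,\rho)$.

Feed independent messages with these laws into a finite ball of the tree, and compute the messages inside it by the update equations. The resulting laws are consistent as the ball grows. So they define a random fixed point of the update on the whole tree. As in the preceding proof, with no ties its requests and grants agree almost surely. The requests are thus feasible. By (C.1), their utility per port is at least $B(\pi,\rho)$.

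For each activity, take the conditional law of its request given its neighborhood of radius $t$. Use this lottery in the finite network wherever that neighborhood is a tree, and use the zero request elsewhere. Let $\bar x_i$ be the mean request at port $i$. Prices above $M$ can be lowered to $M$ without increasing the price bound. Hence

$$\Lambda_n\ge(\text{total mean utility of the lotteries})-M\sum_r\Big(\sum_{i\in r}\bar x_i-b_r\Big)^+.$$

Take expectations, divide by $n\bar k$, and let $n\to\infty$. The first term tends to at least $B(\pi,\rho)$. As $t\to\infty$, martingale convergence shows that the $\bar x_i$ tend to the mean requests given the whole tree. These satisfy the capacities, so the second term vanishes. ∎

**Proof of Theorem 5.** Constants $C$ here depend only on $b$ and $D$. Take $\sigma>0$ small, and put

$$\lambda=\sigma^b,\qquad j=\lceil\sigma^{1/2-b}\rceil,\qquad\alpha=2^{-b-1}.$$

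Let a fraction $\sigma$ of the ports belong to *short* users, who have $j$ links and values uniform on $[2,3]$. The rest belong to *long* users, who have $K$ links and values uniform on $[\alpha\lambda K/2,\alpha\lambda K]$. We take $K$ large after fixing $\sigma$. The probability

$$\delta_K=\mathbb P\big(\mathrm{Bin}(K-2,2\alpha\lambda)<\alpha\lambda K\big)$$

is exponentially small in $K$.

Start with all bids and charges equal to $\lambda$. The first update leaves the charges unchanged, so bids and charges change in alternate rounds. A user bids the positive part of its value minus its other charges.

*An invariant.* We claim that every updated bid satisfies

$$\mathbb P(v>0)\le2\sigma,\qquad\mathbb P(v\ge1)\ge\sigma/2.$$

At the first update, short users bid at least $1$ and long users bid $0$. Suppose that the claim holds at some update. Then a charge is positive with probability at most $C\lambda$, and is at least $1$ with probability at least $2\alpha\lambda$. So a short user next bids its full value with probability at least $1-Cj\lambda\ge1/2$. A long user's bid is positive with probability at most $\delta_K\le\sigma$. This proves the claim.

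*Convergence.* Let $q$ be the probability that a bid differs between two consecutive updates. A charge can differ only if one rival's bid differs and $b-1$ other rivals bid positively in one of the two updates. This has probability at most $C\sigma^{b-1}q$.

A bid can differ only if an incoming charge differs. For a long user, the other $K-2$ charges must in addition sum to less than $\alpha\lambda K$ in one of the two updates. By independence, the next value of $q$ is at most

$$(\sigma j+2K\delta_K)\,C\sigma^{b-1}q\le q/2.$$

So the messages at the root are unchanged by an update with probability tending to one, and $\varepsilon_t\to0$. Positive bids have no atoms. Hence, when the messages are unchanged, request and grant both equal $\mathbf 1\{v>p\}$ almost surely. Thus $\theta_t\to0$.

*The gap.* The utility per port is at most $3\sigma/j+\alpha\lambda\delta_K\le4\lambda\sqrt\sigma$. By Theorem 4, the same bound holds asymptotically for the optimum.

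On the other hand, admitting each long user with probability $b/D$ respects every capacity in expectation. So the price bound per port is asymptotically at least $(1-\sigma)(b/D)\alpha\lambda/2$. The ratio of the two bounds tends to infinity as $\sigma\to0$. ∎
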